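# The Exact Price of Provider Max-min Fairness under Arbitrary Arrivals in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much provider max-min fairness an online top-$K$ re-ranker can guarantee when users arrive in an arbitrary order. The setting is that of P-MMF (Xu et al., WWW 2023), whose regret analysis assumes i.i.d. users. Scores lie in $[0,1]$, every slot must be filled, and each provider owns at least $K$ items. Our constants are exact in the limit of a long horizon and many providers with small shares.

When the exposure caps do not bind, securing a fraction $z$ of every provider's fair share costs exactly $z^2/2$ utility per slot in the worst case, relative to the best exactly fair allocation in hindsight. For a normalized fairness weight $\Lambda$, the minimax regret per slot is then $\Lambda-\Lambda^2/2$ if $\Lambda\le1$, and $1/2$ otherwise. With tight caps it is $1/2$ for every weight.

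For non-binding caps we also find the optimal worst-case regret among re-rankers that, like P-MMF, are required to have vanishing regret on i.i.d. users. It is strictly larger for every $\Lambda>0$. For $\Lambda\le1/2$ it equals $\Lambda$, which is what ignoring the providers already guarantees, and for $\Lambda\ge1$ it equals $0.5958\ldots$. The lower bounds hold for randomized re-rankers, and deterministic re-rankers match them.

## 1 Introduction

A recommender system decides which providers are seen, and weak providers may leave if they are seen too rarely. Xu et al. [15] address this by adding the relative exposure of the worst-off provider to the users' utility. Their re-ranker, P-MMF, optimizes the sum by dual descent, with a stated regret of $O(\sqrt T)$ over $T$ users drawn independently from one distribution.

Real traffic need not be i.i.d., and the experiments of [15] replay users in chronological order. This raises two questions about how far the guarantee can be extended. What is the best guarantee for an arbitrary order? How much of it is available to a re-ranker that keeps vanishing regret on i.i.d. users?

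One feature of re-ranking separates these questions from classical online matching: every list must contain exactly $K$ items. An exposure deficit can be repaired only with the slots of actual users, before the horizon ends. The repair may go to a provider that later users would have chosen anyway, and this forces further repairs. As a result, the usual constant $1/e$ is not the answer.

Our contributions are as follows. They assume scores in $[0,1]$ and at least $K$ items per provider, and they are tight for long horizons and small provider shares.

(1) We construct 0/1 instances on which almost perfect utility and perfect fairness are compatible in hindsight, yet a re-ranker that reaches fairness $z$ loses $z^2/2$ utility per slot (Theorem 1).

(2) We give a deterministic re-ranker with this loss, for non-binding caps or for $z=1$ (Theorem 2). This determines the minimax regret for both choices of caps used in [15] (Theorem 3).

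(3) For non-binding caps and every fairness weight, we determine the best worst-case regret compatible with vanishing i.i.d. regret (Theorem 4).

## 2 Related Work

P-MMF builds on the regularized online allocation framework of Balseiro, Lu and Mirrokni [3]. They prove $O(\sqrt T)$ regret for i.i.d. input and a regularizer-dependent competitive ratio for adversarial input. Their model has a void action, which re-ranking lacks. Ma et al. [12] improve the i.i.d. bound to $O(\log T)$ under a second-order growth condition. We know of no earlier tight additive bound for utility plus max-min exposure under adversarial arrivals.

In online matching, where arrivals may be left unmatched, the optimal ratio is $1-1/e$ and the hard instance is triangular [10, 13]. The closest work to our Theorems 1 and 2 is by Abolhassani et al. [1]. They prove the tight ratio $f(1-e^{-1/f})$ when supply is $f$ times demand and under-delivery is allowed. With $f=1/z$, this is a shortfall of $z-1+e^{-z}$ per slot. We show that removing the shortfall within the horizon costs the strictly larger amount $z^2/2$. Banerjee, Deo-Campo Vuong and Kleinberg [4] prove that water-filling is minimax optimal for equity objectives, including max-min. There an arrival can only go to its neighbors, so utility cannot be traded for fairness. Matching without rejection has been studied for i.i.d. arrivals [7] and for random order [8].

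Mirrokni, Oveis Gharan and Zadimoghaddam [14] showed that stochastic and adversarial guarantees conflict in budgeted allocation. Theorem 4 uses the same general pattern, a stochastic-looking prefix followed by an adversarial continuation. Our algorithm borrows the idea of tracking a hindsight optimum from the work function algorithm [11] and from metric matching [9]. Its analysis compares against a response to a known comparator, as in approachability [5]. Its i.i.d. phase is a standard multiplicative-weights method [2, 6].

## 3 Provider Fair Re-ranking

There are $m$ providers, and provider $p$ owns an item set $\mathcal I_p$ with $|\mathcal I_p|\ge K$. User $t=1,\dots,T$ reveals a score vector $s_t$ with entries in $[0,1]$. The re-ranker then chooses the indicator vector $x_t$ of a list of exactly $K$ items. It knows $T$ and may be randomized. With $e_p$ the total exposure of $p$, the objective of [15] is
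$$W=\frac1T\sum_{t=1}^T s_t^\top x_t+\lambda\min_p\frac{e_p}{\gamma_p}\qquad\text{subject to } e\le\gamma .$$

Put $N=KT$ and $\eta=\sum_p\gamma_p/N$, and assume $\eta\ge1$. Let $w_p=\gamma_p/(\eta N)>0$, $\omega=\max_pw_p$, and $\langle v\rangle=\sum_pw_pv_p$. The *fair share* of $p$ is $Nw_p$, which we assume is an integer. Since each provider has $K$ items, any assignment of slots to providers can be realized by lists of distinct items.

Define
$$y_p(x)=\frac{\sum_{i\in\mathcal I_p}x_i}{Nw_p},\qquad \theta=\sum_ty(x_t),\qquad U=\frac1N\sum_ts_t^\top x_t,\qquad Z=\min_p\theta_p .$$
Then $\langle y(x)\rangle=1/T$ and $U,Z\in[0,1]$. Moreover,
$$W=K(U+\Lambda Z),\qquad \Lambda=\frac{\lambda}{K\eta},$$
and the caps read $\theta_p\le\eta$. We write $\theta(t)$ for the relative exposure after $t$ users, and mark hindsight allocations with a star. The worst-case regret per slot of a re-ranker $h$ is
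$$\mathrm{Regret}(h)=\sup_{s_1,\dots,s_T}\ \mathbb E\Big[\max_{x^*\text{ feasible}}(U^*+\Lambda Z^*)-(U+\Lambda Z)\Big].$$

Two kinds of caps appear in [15].

**Slack caps:** $\gamma_p\ge KT$ for all $p$, so the caps never bind. Their toy example and simulation use this choice.

**Tight caps:** $1\le\eta\le1+1/m$. Their main experiments use this choice.

Operations on vectors are coordinatewise, and $\varepsilon_0=\omega^{1/6}+T^{-1/6}$. The constants in $O(\cdot)$ are absolute, except in Theorem 4 and its proof.

## 4 The Price of Max-min Fairness

### 4.1 A toy example and a potential

Let $K=1$ and $T=m$, and require one exposure per provider. The first user likes everyone and is shown $p_1$. The second likes only $p_1$ and must be shown another provider, say $p_2$. The third likes only $p_2$, and so on. A deterministic re-ranker satisfies one user, although all can be satisfied in hindsight. If the second user could be skipped, the chain would stop at once. We show that randomization and large shares rescue only half of the slots.

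All our bounds come from one function on $[0,1]^2$:
$$G(u,r)=r-\frac{u^2}{2}+\frac{((u-r)^+)^2}{2}.$$
Here $r$ is the exposure that the re-ranker still owes a provider, and $u$ is the exposure that the hindsight allocation has yet to give it. We have
$$\partial_uG=-\min(u,r),\qquad\partial_rG=1-(u-r)^+,\qquad G(u,0)=0,\qquad G(1,r)=r^2/2. \tag{1}$$
So $G$ is concave and nonincreasing in $u$, and convex and nondecreasing in $r$. Also
$$G(u,r)\le\tilde G(u,r):=r+r^2/2-ur,\qquad\text{with equality if } u\ge r. \tag{2}$$

### 4.2 The lower bound

**Theorem 1 (Lower Bound).** *For any caps and any re-ranker, there is a distribution over sequences of 0/1 scores with the following properties. In hindsight there is an allocation with $Z^*=1$ and $\mathbb EU^*\ge1-O(\varepsilon_0)$, while the re-ranker has*
$$\mathbb EU\le1-\tfrac12(\mathbb EZ)^2+O(\varepsilon_0).$$
*With tight caps, moreover, $\mathbb EU\le\frac12+O(\varepsilon_0)$.*

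The proof is in Appendix A.1. In a triangular instance, a provider that drops out is never wanted again, so it is a safe place for repairs. Our instance keeps bringing providers back. Each one carries a martingale label, the probability that the hindsight allocation still needs it. The label is never lowered much below the provider's deficit, so repairs keep landing on providers that may be wanted later.

### 4.3 A matching algorithm

Algorithm 1 starts after user $t_0$. Its inputs are a vector $\nu\ge0$ and integer deficits $0\le R_p\le Nw_p$ with $\sum_pR_p\le K(T-t_0)$. Write $r_p=R_p/(Nw_p)$ and $\kappa=\sqrt{m/T}$.

A *plan* $\xi=(x^*,u)$ at time $t$ has two parts:

- fractional lists $x^*$ for users $t_0+1,\dots,t$, with entries in $[0,1]$ summing to $K$;
- a vector $u\in[0,1]^m$ with $\langle u\rangle\le1-t/T$.

With $U^*$ and $\theta^*$ the utility and exposure of these lists, set
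$$F_t(\xi,r)=U^*+\Big\langle\nu\min(\theta^*+u,1)+G(u,r)-\frac\kappa2u^2\Big\rangle .$$
This function is concave in $\xi$.

> **Algorithm 1: Re-ranking with hindsight subsidies**
>
> For $t=t_0+1,\dots,T$:
>
> 1. Observe $s_t$ and find a plan $(x^*,u^*)$ maximizing $F_t(\cdot,r)$.
> 2. Set the subsidies $\sigma_p=1-(u_p^*-r_p)^+$.
> 3. Choose a list $x_t$ and integers $D_p$ maximizing $s_t^\top x_t+\sum_p\sigma_pD_p$, subject to $0\le D_p\le\min(R_p,\sum_{i\in\mathcal I_p}x_{ti})$ and $\sum_p(R_p-D_p)\le K(T-t)$.
> 4. Show $x_t$ and set $R\leftarrow R-D$.

Line 3 is a minimum-cost flow problem. Line 1 is a concave program over the history, so the algorithm is heavier than P-MMF.

**Theorem 2 (Upper Bound).** *Let $T\ge m$ and $z\in[0,1]$, and suppose that the caps are slack or that $z=1$. Run Algorithm 1 with $t_0=0$, $\nu_p=z$ and $R_p=\lceil zNw_p\rceil$. On every sequence it respects the caps and achieves $Z\ge z$. For every hindsight allocation,*
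$$U\ge U^*-z\big\langle(1-\theta^*)^+\big\rangle-\frac{z^2}{2}-3\sqrt{m/T}.$$

The proof is in Appendix A.2. Against an exactly fair benchmark the second term vanishes, and the loss matches Theorem 1.

To optimize over $z$, define
$$\psi(\Lambda)=\min_{0\le z\le1}\Big[\frac{z^2}2+\Lambda(1-z)\Big]=\begin{cases}\Lambda-\Lambda^2/2,&\Lambda\le1,\\ 1/2,&\Lambda\ge1.\end{cases}$$

**Theorem 3 (Minimax Regret).** *Let $T\ge m$. Put $\rho=\psi(\Lambda)$ if the caps are slack or $\Lambda\ge1$, and put $\rho=1/2$ if the caps are tight. In these cases*
$$\rho-O(\varepsilon_0)\le\inf_h\mathrm{Regret}(h)\le\rho+3\sqrt{m/T}+1/m .$$

The proof is in Appendix A.3.

### 4.4 Keeping the i.i.d. guarantee

Now fix $K$, the items, $w$ and $\Lambda$, and let $T\to\infty$ through horizons with integer fair shares. Call a re-ranker *no-regret* if, for every fixed distribution of score vectors, its expected regret per slot on i.i.d. users tends to zero. The guarantee stated for P-MMF is of this kind.

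For $M,\bar u\in[0,1]$, write $\tau=M+(1-M)\bar u$ and define
$$B(M,\bar u)=\min_{0\le v\le\tau}\Big[M(1-\tau)+\Lambda(\tau-v)+\frac{Mv^2}2+(1-M)G(\bar u,v)\Big],$$
$$\beta(\Lambda)=\max_{M\le\min(\Lambda,1),\ \bar u}B(M,\bar u).$$

**Theorem 4 (Best of Both Worlds).** *Let the caps be slack, and let $\Lambda>0$ and $\varepsilon>0$.*

1. *If $\omega$ is small enough in terms of $\Lambda$ and $\varepsilon$, every no-regret re-ranker $h$ has $\liminf_T\mathrm{Regret}(h)\ge\beta(\Lambda)-\varepsilon$.*
2. *For any weights, some deterministic re-ranker $h$ has expected regret $O(T^{-1/2})$ per slot on every i.i.d. input and $\limsup_T\mathrm{Regret}(h)\le\beta(\Lambda)+\varepsilon$. The constant in $O(\cdot)$ depends on $w$, $\Lambda$ and $\varepsilon$.*
3. *We have $\beta(\Lambda)>\psi(\Lambda)$. If $\Lambda\le1/2$, then $\beta(\Lambda)=\Lambda$. If $\Lambda\ge1$, then*
$$\beta(\Lambda)=\frac{(1+a)^2}{2}-a\sqrt{2a+a^2}=0.5958\ldots,$$
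*where $a$ is the positive root of $3a^3+8a^2+4a=2$.*

The proof is in Appendix A.4. Under slack caps, plain top-$K$ ranking has regret at most $\Lambda$. So for $\Lambda\le1/2$, no momentum, learning rate or other modification that keeps vanishing i.i.d. regret can improve on the worst case of ignoring the providers.

The table shows limiting regrets per slot under slack caps.

| Requirement | $\Lambda=1/4$ | $\Lambda=1/2$ | $\Lambda\ge1$ |
|---|---|---|---|
| i.i.d. users only | 0 | 0 | 0 |
| Arbitrary order | 0.219 | 0.375 | 0.500 |
| Arbitrary order, and no-regret on i.i.d. users | 0.250 | 0.500 | 0.596 |

## 5 Conclusion

For long horizons and small provider shares, we found the exact worst-case trade-off between utility and max-min exposure under slack caps, and the minimax regret under slack and tight caps. Under slack caps we also found the exact additional price of an i.i.d. guarantee.

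Three cases remain open: intermediate caps with $\Lambda<1$, the analogue of Theorem 4 for binding caps, and matching upper bounds when $T$ is comparable to $m$.

## A Appendix

### A.1 Proof of Theorem 1

We allow the construction to start after a prefix, because Theorem 4 needs this.

**Lemma 1.** *Let $n\ge2$ be an integer with $n^6\le\min(1/\omega,T)$. Give each provider a label $u^0_p\in\{0,\frac1n,\dots,1\}$, with $\tau_0=\langle u^0\rangle>1/n$. Let the first $t_0=\lceil(1-\tau_0)T\rceil$ users have any given distribution, and fix a re-ranker. Let $f^0_p$ be the $w$-weighted average of $\mathbb E\theta_q(t_0)$ over the providers $q$ with the same label as $p$.*

*There are a random continuation with 0/1 scores and a number $z\in[0,1]$ such that:*

*(a) $z\ge\mathbb EZ-1/n$, and with tight caps $z\ge1-1/n$.*

*(b) The expected number of slots after $t_0$ that receive score 0, divided by $N$, is at least $\langle G(u^0,(z-f^0)^+)\rangle-O(1/n)$.*

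*(c) Some hindsight allocation has $\theta^*=1$ and satisfies the following, except on an expected $O(1/n)$ fraction of all slots. The first $t_0$ users see providers with $u_p^0<1$, and later users see items of score 1.*

*Proof.* **Construction.** We proceed in rounds. A provider's *history* consists of its initial label and the outcomes of its own coin flips. Let $P$ be an independent random provider with law $w$. After round $j$, let $H_j$ be the history of $P$ and $u_j$ its current label. Put
$$\tau_j=\mathbb Eu_j,\qquad t_j=\lceil(1-\tau_j)T\rceil,\qquad f_j=\mathbb E[\theta_P(t_j)\mid H_j].$$
Expectations include the prefix, all providers' coins and the re-ranker's coins.

If $\tau_j\le1/n$, stop, set $L=j$, and give all remaining users score 1 for every item. Otherwise, round $j+1$ is as follows.

1. Define $z_j>0$ by $\mathbb E(z_j-f_j)^+=\tau_j$. Call a history *eligible* if $u_j>0$ and $(z_j-f_j)^+\le u_j+1/n$.
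2. Split the eligible histories into $n$ classes by the value of $\min(f_j,1)$, using intervals of length $1/n$. Call the histories in the most probable class *active*.
3. Each provider with an active history and label $u$ independently becomes *liked* with probability $\frac{1/n}{1-u+1/n}\ge\frac1n$. Its label becomes 1 if it is liked, and $u-1/n$ otherwise. This preserves the expected label.
4. Lower the label of each liked provider from 1 to $1-1/n$. Users $t_j+1,\dots,t_{j+1}$ give score 1 to the items of the providers liked in this round, and score 0 to all others.

The set of active histories is deterministic. Hence different providers have independent histories, and the sequence does not depend on the re-ranker's realized actions. A new coin is independent of the past, so $\mathbb E[\theta_P(t_j)\mid H_{j+1}]=f_j$. In particular, $f_{j+1}\ge f_j$.

**Number of rounds.** Let $b_{j+1}=\tau_j-\tau_{j+1}=\Pr(P\text{ is liked})/n\le1/n$. The variable $u_j-(z_j-f_j)^+$ has mean zero. It is at most 1 on eligible histories, below $-1/n$ on ineligible histories with $u_j>0$, and nonpositive when $u_j=0$. Therefore
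$$\Pr(\text{eligible})\ge\frac{\Pr(u_j>0)}{n+1}\ge\frac{\tau_j}{n+1},\qquad b_{j+1}\ge\frac{\tau_j}{2n^4}.$$
It follows that $L\le2n^4\ln n+1$, so $L/T=O(1/n)$. Also
$$\sum_{j=1}^L\sqrt{b_j}\le\sqrt2\,n^2\sum_{j<L}\frac{\tau_j-\tau_{j+1}}{\sqrt{\tau_j}}\le2\sqrt2\,n^2. \tag{3}$$

**Proof of (a).** Set $z=\min(1,z_0,\dots,z_{L-1})$, and fix $j<L$. We claim that
$$\zeta\le1\ \text{ and }\ \mathbb E(\zeta-f_j)^+\le\tau_j+n^{-2}\quad\Longrightarrow\quad z_j\ge\zeta-1/n. \tag{4}$$
Indeed, if $z_j<\zeta$, then $\Pr(f_j<z_j)\ge\tau_j>1/n$. Hence $\mathbb E(\zeta-f_j)^+\ge\tau_j+(\zeta-z_j)/n$, which gives (4).

Let $S$ be the set of histories with $f_j<\mathbb EZ$, and let $\chi$ be the total weight of the providers whose histories lie in $S$. By independence, $\operatorname{Var}\chi\le\omega$, so $\mathbb E[Z\chi]\ge\mathbb EZ\,\mathbb E\chi-\sqrt\omega$. The remaining users must bring every provider up to $Z$, so $\langle(Z-\theta(t_j))^+\rangle\le\tau_j$ always holds. Thus
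$$\mathbb E(\mathbb EZ-f_j)^+\le\mathbb E\big[(Z-\theta_P(t_j))\mathbf 1_{H_j\in S}\big]+\sqrt\omega\le\tau_j+n^{-3}.$$
Now apply (4) with $\zeta=\mathbb EZ$.

With tight caps, $f_j\le1+1/m\le1+\omega$ and $\mathbb Ef_j\ge1-\tau_j$. So $\mathbb E(1-f_j)^+\le\tau_j+\omega$, and (4) applies with $\zeta=1$.

**Proof of (b).** Put $r_j=(z-f_j)^+$. Let $\Psi_j$ be the expectation of $\tilde G(u_j,r_j)$ if $P$ has ever been active, and of $G(u_j,r_j)$ otherwise. Then $\Psi_0=\langle G(u^0,(z-f^0)^+)\rangle$.

If $P$ is active in round $j+1$, then $r_j\le(z_j-f_j)^+\le u_{j+1}+2/n$. Its deficit never rises, and its label changes only when it is active. So, from its first activation on, $\partial_r\tilde G=1+r-u\le1+2/n$.

Consider round $j+1$. By step 2, there is $c\in[0,1]$ such that $c\le r_j\le c+1/n$ on all active histories. We follow the potential through the round.

- Replacing $G$ by $\tilde G$ on newly active histories does not lower it, by (2).
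- Step 3 leaves it unchanged, because $\tilde G$ is affine in $u$.
- Lowering the liked labels raises it by $\mathbb E[r_j\mathbf 1_{\rm liked}]/n\ge c\,b_{j+1}$.
- The new exposure lowers $r$ by at most $f_{j+1}-f_j$. The slope of the potential in $r$ is at most $c+2/n$ on liked histories, and at most $1+2/n$ on all others.

Let $\hat b=(t_{j+1}-t_j)/T=\mathbb E(f_{j+1}-f_j)$, which is at most $b_{j+1}+1/T$. The round's expected contribution to the loss in (b) is $\ell=\mathbb E[(f_{j+1}-f_j)\mathbf 1_{\text{not liked}}]$. Hence
$$\Psi_{j+1}\ge\Psi_j+c\,b_{j+1}-\ell-(c+2/n)\hat b\ge\Psi_j-\ell-\frac{2\hat b}n-\frac1T .$$
Finally, $\Psi_L\le\frac32\mathbb Er_{L-1}\le\frac32\tau_{L-1}\le3/n$. Summing over the rounds gives (b).

**Proof of (c).** Independently assign each provider to a batch of users. With probability equal to its final label, assign it to the users after $t_L$. Otherwise, assign it to the last round in which it was liked, or to the prefix (round 0) if it was never liked.

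By step 3, for fixed $j$ the process
$$(1-u_i)\,\mathbf 1\{\text{as of round $i$, $P$ was last liked in round } j\},\qquad i\ge j,$$
is a martingale. Its mean is $b_j$, where $b_0=1-\tau_0$. So the total weight assigned to round $j$ has mean $b_j$ and variance at most $\omega b_j$. For $j=0$, the martingale is identically zero on providers with $u_p^0=1$, so none of them is assigned to the prefix.

Fill each batch's slots from the fair shares of its assigned providers as far as possible. Fill the remaining slots from the remaining shares. This gives $\theta^*=1$. The users after $t_L$ like everything, so by (3) the expected fraction of exceptional slots is at most
$$\sum_{j=0}^L\Big(\frac1T+\sqrt{\omega b_j}\Big)=O(1/n).\qquad\square$$

To prove Theorem 1, take $n=\lfloor\min(1/\omega,T)^{1/6}\rfloor$ and $u^0=1$. If $n<2$, the theorem is trivial. Otherwise $t_0=0$ and $f^0=0$, so (b) gives $\mathbb EU\le1-z^2/2+O(1/n)$. Parts (a) and (c) give the remaining claims. $\square$

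### A.2 Proof of Theorem 2

**Lemma 2.** *Let $T\ge m$, and ignore the caps. Algorithm 1 gives each provider at least its initial deficit. Let $r^0$ be the initial value of $r$. Counting only the users after $t_0$, every hindsight allocation satisfies*
$$U^*+\langle\nu\min(\theta^*,1)\rangle-U\ \le\max_{\substack{u\in[0,1]^m\\ \langle u\rangle\le1-t_0/T}}\langle\nu u+G(u,r^0)\rangle+2\sqrt{m/T}.$$

*Proof.* Let $\Phi_t(r)=\max_\xi F_t(\xi,r)$. Fix a step $t$ and put $\tau=1-t/T$. By induction, the current deficits satisfy $\langle r\rangle\le\tau+1/T$.

Let $\xi^*=(x^*,u^*)$ be the plan from line 1. Put $y^*=y(x_t^*)$ and $u^-=\min(u^*+y^*,1)$. Dropping user $t$ and replacing $u^*$ by $u^-$ gives a plan at time $t-1$. It has the same value of $\min(\theta^*+u,1)$, and its quadratic penalty is larger by at most $\kappa/T$. Therefore
$$\Phi_t(r)\le\Phi_{t-1}(r)+\frac{s_t^\top x_t^*}N+\langle G(u^*,r)-G(u^-,r)\rangle+\frac\kappa T. \tag{5}$$

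**A fractional response.** First copy the list $x_t^*$, which leaves the deficits $\hat r=(r-y^*)^+$.

The function $y\mapsto G((u-y)^+,(r-y)^+)$ is nonincreasing. While both arguments are positive, this follows from $\partial_uG+\partial_rG=1-u\ge0$. Afterwards it follows from $G(0,r)=r$ and $G(u,0)=0$. Since $u^*\ge(u^--y^*)^+$, we get $G(u^*,\hat r)\le G(u^-,r)$.

The copy is infeasible if $\delta=\langle\hat r\rangle-\tau>0$. In that case
$$\langle(y^*-r)^+\rangle=\frac1T-\langle r\rangle+\langle\hat r\rangle\ge\delta,\qquad\langle(\hat r-u^*)^+\rangle\ge\langle\hat r\rangle-\langle u^*\rangle\ge\delta .$$
So we can take $N\delta$ units of list mass that reduce no deficit and move them to providers with $\hat r_p>u_p^*$, without pushing any of these deficits below $u_p^*$. The receiving providers have enough items, because each owns at least $K$.

The move costs at most $\delta$ in utility. It lowers $\langle G(u^*,\cdot)\rangle$ by exactly $\delta$, since $\partial_rG=1$ when $r\ge u$.

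In either case we obtain a fractional solution $(x',D')$ of line 3. With $d'_p=D'_p/(Nw_p)$, it satisfies
$$\frac{s_t^\top(x_t^*-x')}N+\langle G(u^*,r-d')\rangle\le\langle G(u^-,r)\rangle .$$
By convexity, $G(u^*,r-d')\ge G(u^*,r)-\sigma d'$. Combining these two inequalities with (5) gives
$$\Phi_t(r)\le\Phi_{t-1}(r)+\frac{s_t^\top x'}N+\langle\sigma d'\rangle+\frac\kappa T. \tag{6}$$

**Integrality.** The relaxation of line 3 describes flows of value $K$ in the following network. The source feeds each item with capacity 1, and each item feeds its provider. Provider $p$ sends $D_p\le R_p$ directly to the sink. The rest goes through one shared arc of capacity $K(T-t+1)-\sum_pR_p$.

All capacities are integers, so line 3 is feasible and attains the fractional optimum. Its objective is $N$ times $s_t^\top x/N+\langle\sigma d\rangle$, where $d_p=D_p/(Nw_p)$. Hence (6) also holds for the algorithm's pair $(x_t,d)$.

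**Changing the deficits.** By (1), $\partial_rG$ is 1-Lipschitz in each argument. So every plan $\xi$, with vector $u$, satisfies
$$G(u,r-d)\le G(u,r)-\sigma d+|u-u^*|\,d+d^2/2 .$$
Strong concavity in $u$ gives $F_t(\xi,r)\le\Phi_t(r)-\frac\kappa2\langle(u-u^*)^2\rangle$. Maximizing over $\xi$ and using $\kappa\le1$, we obtain
$$\Phi_t(r-d)\le\Phi_t(r)-\langle\sigma d\rangle+\frac{\langle d^2\rangle}\kappa\le\Phi_{t-1}(r)+\frac{s_t^\top x_t}N+\frac\kappa T+\frac{\langle d^2\rangle}\kappa .$$

**Summing over time.** Each $d_p$ is at most $1/(Tw_p)$, and its sum over time is at most 1. So $\sum_t\langle d^2\rangle\le m/T$, and the error terms total at most $2\sqrt{m/T}$.

At time $T$ we have $r=0$ and $u=0$, so $\Phi_T(0)\ge U^*+\langle\nu\min(\theta^*,1)\rangle$. At time $t_0$, $\Phi_{t_0}(r^0)$ is at most the maximum in the statement. $\square$

In Theorem 2, clearing the deficits gives $Z\ge z$. If $z=1$, every provider receives exactly its fair share, so any caps are respected.

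We have $r^0\ge z$ and $\langle r^0-z\rangle\le m/N$. By (1) and (2),
$$\langle zu+G(u,r^0)\rangle\le z+z^2/2+m/N .$$
Apply Lemma 2, using $\min(\theta^*,1)=1-(1-\theta^*)^+$ and $m/N\le\sqrt{m/T}$. $\square$

### A.3 Proof of Theorem 3

On the distribution of Theorem 1, the expected regret is at least
$$\tfrac12(\mathbb EZ)^2+\Lambda(1-\mathbb EZ)-O(\varepsilon_0)\ge\psi(\Lambda)-O(\varepsilon_0).$$
With tight caps it is at least $\frac12-O(\varepsilon_0)$. Some fixed sequence in the support is at least as bad.

For the upper bound with slack caps or $\Lambda\ge1$, use Theorem 2 with $z=\min(\Lambda,1)$. Since $\langle(1-\theta^*)^+\rangle\le1-Z^*$, the regret is at most
$$z(1-Z^*)+\frac{z^2}2+\Lambda(Z^*-z)+3\sqrt{m/T}\le\psi(\Lambda)+3\sqrt{m/T}.$$
With tight caps use $z=1$. Then $Z=1\ge Z^*$ and $\langle(1-\theta^*)^+\rangle=\langle(\theta^*-1)^+\rangle\le1/m$. $\square$

### A.4 Proof of Theorem 4

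**Part 1.** The function $B$ is continuous. So, for small $\omega$, we can choose $(M,\bar u)$ with $B(M,\bar u)$ as close to $\beta(\Lambda)$ as we wish and with these properties:

- $0<M<1$ and $M\le\Lambda$;
- $M$ is the total weight of a set $\mathcal B$ of providers;
- $\bar u<1$ is a multiple of $1/n$, where $n$ is large and $\omega\le n^{-6}$.

Let $\mathcal A$ be the set of the other providers, and fix a small $\delta>0$.

Consider the following i.i.d. users. All items of $\mathcal B$ have score 0. With probability $1-M$ the user is *keen*, and all items of $\mathcal A$ have score 1. Otherwise the user is *lukewarm*, and these items have score $1-\delta$. By assigning keen users to $\mathcal A$ as far as the fair shares allow, a hindsight allocation achieves expected value $1-M+\Lambda-o(1)$.

Let $k$ be the expected fraction of slots in which a keen user sees $\mathcal B$. Let $l$ be the expected fraction in which a lukewarm user sees $\mathcal A$. Then $\mathbb EU=1-M-k+(1-\delta)l$, and $\mathcal B$ receives an expected fraction $M+k-l$ of all slots. Hence $\mathbb EZ\le\min(1,1+(k-l)/M)$. Since $M\le\Lambda$, this implies $\Lambda\mathbb EZ\le\Lambda+(1-\delta/2)(k-l)$. Therefore
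$$\mathbb E(U+\Lambda Z)\le1-M+\Lambda-\frac\delta2(k+l).$$
A no-regret re-ranker must thus have $k+l\to0$.

Put $a=1-\tau$, and draw only the first $\lceil aT\rceil$ users from this distribution. On these users the re-ranker behaves as it does on the i.i.d. input. It earns $a(1-M)+o(1)$ in expectation, and both groups have average expected relative exposure $a+o(1)$.

Continue with Lemma 1, using label $\bar u$ on $\mathcal A$ and label 1 on $\mathcal B$. These labels have mean $\tau$. By (c), some hindsight allocation has $Z^*=1$ and $\mathbb EU^*\ge1-\delta-O(1/n)$.

Let $v=(z-a)^+\in[0,\tau]$. By (a) and (b), the expected regret is at least
$$Ma+\frac{Mv^2}2+(1-M)G(\bar u,v)+\Lambda(\tau-v)-\delta-O\Big(\frac{1+\Lambda}n\Big)-o(1).$$
The first four terms sum to at least $B(M,\bar u)$. Taking $\delta$ small and $n$ large proves part 1.

**Part 2: the prefix problem.** Let $\phi(s,\nu)=\max_x[s^\top x/N+\langle\nu y(x)\rangle]$. Let $V_t$ be the best value of $U+\Lambda\min_p\theta_p$ over fractional lists for the first $t$ users. By linear programming duality,
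$$V_t=\min_{\nu\ge0,\ \langle\nu\rangle=\Lambda}\ \sum_{i\le t}\phi(s_i,\nu). \tag{7}$$

Some minimizer satisfies $\max\nu-\min\nu\le1$. To see this, raise every coordinate below $\max\nu-1$ to that value. This does not change $\phi$, since a provider with the largest coordinate has $K$ items that are at least as good. Then subtract a constant from all coordinates to restore the mean $\Lambda$. If any coordinate was raised, this constant is at most $\max\nu-1$. So the vector stays nonnegative, and $\phi$ does not increase.

Such a minimizer has $\max\nu\le\Lambda+1$. Hence $V_{t+1}-V_t\le(2+\Lambda)/T$.

**The i.i.d. phase.** At time $t$, take the probability vector $q_t$ with $q_{tp}\propto\exp(-\sqrt T\,\theta_p(t-1))$. Set $\nu_{tp}=\Lambda q_{tp}/w_p$, and show a list attaining $\phi(s_t,\nu_t)$.

The standard exponential-weights inequality for nonnegative losses [6] gives
$$\sum_{i\le t}q_i^\top y(x_i)\le\min_p\theta_p(t)+\frac{\ln m}{\sqrt T}+\frac{\sqrt T}2\sum_{i\le t}\sum_pq_{ip}\,y_p(x_i)^2=\min_p\theta_p(t)+O(T^{-1/2}),$$
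where we used $y_p\le1/(Tw_p)$.

Let $\Delta_t\ge0$ be $V_t$ minus the re-ranker's own value on the first $t$ users. On i.i.d. input, $\nu_i$ is independent of $s_i$. By (7),
$$\mathbb EV_t\le t\min_\nu\mathbb E\phi(s,\nu)\le\sum_{i\le t}\mathbb E\phi(s_i,\nu_i).$$
Thus $\mathbb E\Delta_t=O(T^{-1/2})$ for every $t$.

Fix a small $\delta>0$. Check $\Delta_t$ after every $\lceil\delta T\rceil$ users, and leave this phase at the first check with $\Delta_t>\delta$. By Markov's inequality and a union bound, this happens with probability $O(\delta^{-2}T^{-1/2})$ on i.i.d. input. This proves the i.i.d. guarantee.

On every input, the re-ranker's value is nondecreasing in $t$. So when the phase ends, either by a switch or at time $T$,
$$\Delta_t\le(3+\Lambda)\delta+o(1).$$
If it ends at time $T$, this bounds the regret and we are done.

**The robust phase.** Suppose the switch occurs at time $t<T$. Take a minimizer $\nu$ of (7) with $\max\nu-\min\nu\le1$. Define
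$$J=\min_{0\le v\le1-t/T}\ \max_{\substack{u\in[0,1]^m\\ \langle u\rangle\le1-t/T}}\Big[\langle\nu u+G(u,v)\rangle-\Lambda v\Big].$$
Take a minimizing $v$, and run Algorithm 1 with this $\nu$ and $R_p=\lfloor vNw_p\rfloor$. This raises the minimum relative exposure by at least $v-O(1/T)$.

Split any hindsight exposure as $\theta^*=\theta'+\theta''$, the parts up to and after time $t$. Since $Z^*\le1$, we have
$$\Lambda Z^*\le\langle\nu\theta'\rangle+\langle\nu\min(\theta'',1)\rangle.$$
Bound the first part of the hindsight value by (7) and the second by Lemma 2. The regret is then at most $\Delta_t+J+o(1)$. It remains to show that $J\le\beta(\Lambda)$.

The expression defining $J$ is convex in $v$ and concave in $u$, so we may exchange the minimum and the maximum. Fix $u$, put $\tau=\langle u\rangle$, and restrict the minimum to $v\le\tau$, which can only increase it. If $\tau=1$, the minimum is $B(0,1)$.

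Otherwise, put
$$\pi_p=(\nu_p-\min\nu)\,\frac{(u_p-\tau)^+}{1-\tau}\in[0,1],\qquad M=\langle\pi\rangle\le\min(\Lambda,\tau).$$
Then
$$\langle\nu u\rangle=\Lambda\tau+\langle(\nu-\min\nu)(u-\tau)\rangle\le\Lambda\tau+M(1-\tau).$$
Write $u_p=\pi_p+(1-\pi_p)u_p'$, where $u'_p=u_p$ if $u_p\le\tau$, and $u_p'\in[\tau,1]$ otherwise. By (2), $G(\cdot,v)$ is affine on $[\tau,1]$. Hence
$$G(u_p,v)=\pi_pG(1,v)+(1-\pi_p)G(u_p',v).$$
Jensen's inequality now gives
$$\langle G(u,v)\rangle\le\frac{Mv^2}2+(1-M)G(\bar u,v),\qquad\text{where } M+(1-M)\bar u=\tau.$$
So the minimum over $v$ is at most $B(M,\bar u)\le\beta(\Lambda)$. Taking $\delta$ small proves part 2.

**Part 3.** Choosing $v=0$ shows that $\beta(\Lambda)\le\Lambda$. For $\Lambda\le1/2$, take $M=\Lambda$ and $\bar u=0$. The bracket defining $B$ becomes $\Lambda+(1-2\Lambda)v+\Lambda v^2/2\ge\Lambda$. Hence $\beta(\Lambda)=\Lambda$.

For $\Lambda\ge1$ the bracket is nonincreasing in $v$, so $v=\tau$ is optimal. Put $a=1-\tau$ and $\vartheta=1-\bar u$, so that $(1-M)\vartheta=a$. If $\vartheta=0$, then $B=1/2$. Otherwise, substitution gives
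$$B=\frac{(1+a)^2}2-\frac a2\Big(\vartheta+\frac{2a+a^2}{\vartheta}\Big)\le\frac{(1+a)^2}2-a\sqrt{2a+a^2},$$
with equality at $\vartheta=\sqrt{2a+a^2}$.

The derivative of the right side has the sign of $2-4a-8a^2-3a^3$. Its maximum is therefore at $a\approx0.2999$. The corresponding $\vartheta\approx0.8305$ lies in $[a,1]$, so it is admissible, and the value is $0.5958\ldots$.

These formulas give $\beta>\psi$ for $0<\Lambda\le1/2$ and for $\Lambda\ge1$. Finally, $\beta$ is nondecreasing in $\Lambda$, so $\beta(\Lambda)\ge1/2>\psi(\Lambda)$ for $1/2<\Lambda<1$. $\square$
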